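\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\RD}{RD}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}

\title{The Exact Worst Case of Risk-Dependent Policies\\ for Static CVaR in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual decomposition of static CVaR produces policies that act on the current state and a running risk level. It is known that one such policy cannot always be optimal for all initial risk levels at once. We show that the obstruction already occurs at a single level, and we determine its exact size. Let returns lie in $[0,1]$ and let $v$ be the optimal CVaR. With a suitable tie-breaking rule, CVaR value iteration returns one policy whose true static CVaR is at least $v^2$, at every level simultaneously. Conversely, in a family of five-state MDPs, the best risk-dependent policy achieves arbitrarily little more than $v^2$, even when it is designed for the one level at which it is evaluated. The worst-case regret is therefore exactly $1/4$, and no positive fraction of the optimum can be guaranteed at any level in $(0,1)$. For policies that also observe time, the worst-case regret over all levels is still exactly $1/4$, and one six-state MDP makes every such policy suboptimal at every level of any prescribed compact subinterval of $(0,1)$. This answers a question of Godbout and Durand in the negative.
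\end{abstract}

\section{Introduction}
\label{sec:intro}

A policy with a high expected return may still produce disastrous episodes. When these matter, a common replacement for the expectation in a Markov decision process (MDP) is the \emph{static} conditional value-at-risk (CVaR), the mean of the worst $\alpha$-fraction of returns \citep{RU2000}. Optimal policies for this criterion generally depend on the history, so a planner must decide what to remember.

Two answers have been studied at length. The primal approach remembers the reward accumulated so far. It is exact \citep{BO2011}, and \citet{Muni2026} recently gave it a contracting Bellman operator on bounded functions. The dual approach remembers a risk level in $[0,1]$, updated through the decomposition of \citet{PP2016}. It leads to the CVaR value iteration (CVaR VI) of \citet{Chow2015}.

The dual approach is not exact. \citet{Hau2023} showed that CVaR VI can overestimate the optimum and return a suboptimal policy. \citet{FD2025} interpreted the value it computes as a different, time-consistent risk measure. Closest to our work, \citet{GD2025} moved from the algorithm to the policy class. Their main theorem gives an MDP in which no \emph{risk-dependent} policy is optimal for all initial levels at once. They propose looking for dual methods that target one level, and they ask whether every history-dependent policy has, at each fixed level, a risk-dependent counterpart that the dynamic program evaluates correctly. These results leave open whether one level is easier than all levels, and how much true CVaR the class can lose.

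\paragraph{Contributions}
We settle both points. Normalize returns to $[0,1]$ and write $\OPT_\alpha$ for the optimal static CVaR. We first show that one policy, obtained from CVaR VI by breaking ties towards the largest right derivative in the risk level, has true CVaR at least $\OPT_\alpha^2$ for every $\alpha$ (Thm.~\ref{thm:upper}). We then show that this guarantee is the best possible for the whole class, even if a different policy may be chosen for each level (Thm.~\ref{thm:lower}). This strengthens the theorem of \citet{GD2025} from all levels to any one level in $(0,1)$, and from a positive loss to the exact worst-case loss. Finally, we show that access to time does not remove either limitation (Thms.~\ref{thm:nowhere} and~\ref{thm:uniform}). Table~\ref{tab:summary} summarizes the results, including the one constant we do not determine. Supporting proofs are in Appendix~\ref{app:proofs}.

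\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & One policy for all levels & One policy per level\\
\hline
\citet{GD2025} & positive & left open\\
This work, policies $\tilde\pi(s,y)$ & exactly $1/4$ & exactly $1/4$\\
This work, policies $\tilde\pi(t,s,y)$ & exactly $1/4$ & in $[1/5,\,1/4]$\\
\hline
\end{tabular}
\caption{Regret of the best risk-dependent policy, in the worst case over MDPs and levels.}
\label{tab:summary}
\end{table}

\section{Static CVaR and Risk-Dependent Policies}
\label{sec:setting}

Consider a finite MDP $(\states,\actions,P,\mathcal R,s_0,\gamma)$ with rewards $\mathcal R(s,a,s')\ge0$, discount factor $\gamma\in(0,1)$ and horizon $T$. The partial return is $Z_t=\sum_{k<t}\gamma^k\mathcal R(S_k,A_k,S_{k+1})$ and the return is $Z=Z_T$. Appendix~\ref{app:notation} collects the notation.

\begin{assumptions}
\label{ass}
Policies are deterministic, every state is reachable from $s_0$, and $Z\le1$ on every possible trajectory. The MDP is \emph{episodic}: every possible trajectory is in a terminal state at time $T$, where terminal states are absorbing and pay no reward.
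\end{assumptions}

The bound on $Z$ only fixes the unit of reward. We call an episodic MDP \emph{clocked} if each non-terminal state can be visited at only one time. In a clocked MDP, letting a policy observe time adds nothing.

\begin{remark}
Any finite-horizon MDP becomes clocked once time is appended to the state. Our guarantee therefore covers all finite-horizon MDPs with time-dependent policies. Proposition~\ref{prop:infinite} extends it to stationary policies over an infinite horizon. All our counterexamples lie within the model of \citet{GD2025}.
\end{remark}

\subsection{The static objective}

For $\alpha\in(0,1]$ and bounded $Z$, CVaR has the standard dual and primal representations \citep{RU2000,FS2016}
\begin{align}
\alpha\CVaR_\alpha[Z]&=\min\{\E[YZ]: 0\le Y\le1,\ \E[Y]=\alpha\}\label{eq:dual}\\
&=\max_{z\in\mathbb R}\ \big\{\alpha z-\E[(z-Z)^+]\big\}.\label{eq:primal}
\end{align}
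Let $\OPT_\alpha$ be the largest value of $\CVaR_\alpha[Z]$ over history-dependent policies. The \emph{regret} of a policy at level $\alpha$ is $\OPT_\alpha-\CVaR_\alpha[Z]$.

\subsection{The dual decomposition}

For a bounded function $F:\states\times[0,1]\to\mathbb R$, define
\begin{equation}
\label{eq:op}
(\mathcal T_aF)(s,y)=\inf\sum_{s'}P(s'|s,a)\big[y_{s'}\mathcal R(s,a,s')+\gamma F(s',y_{s'})\big],
\end{equation}
where the infimum is over $(y_{s'})\in[0,1]^{\states}$ with $\sum_{s'}P(s'|s,a)y_{s'}=y$.

\paragraph{Risk-dependent policies}
A risk-dependent policy is any map $\tilde\pi:\states\times[0,1]\to\actions$. The non-terminal states of an episodic MDP form an acyclic graph, so backward induction defines
\[
F^{\tilde\pi}(s,y)=(\mathcal T_{\tilde\pi(s,y)}F^{\tilde\pi})(s,y),\qquad F^{\tilde\pi}=0\text{ at terminal states}.
\]
For $y>0$, $F^{\tilde\pi}(s,y)/y$ is the value function of \citet[Def.~1]{GD2025}, whose perturbations are the ratios $y_{s'}/y$.

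\begin{definition}[Execution]
\label{def:execution}
An \emph{execution} of $\tilde\pi$ from $\alpha$ starts at $(S_0,Y_0)=(s_0,\alpha)$. At time $t$ it plays $A_t=\tilde\pi(S_t,Y_t)$, selects a minimizer $(y_{s'})$ of $(\mathcal T_{A_t}F^{\tilde\pi})(S_t,Y_t)$, observes $S_{t+1}$, and sets $Y_{t+1}=y_{S_{t+1}}$. The selected minimizer may be any function of the history.
\end{definition}

An execution is a history-dependent policy, and it is how a risk-dependent policy acts in the MDP. If a required infimum is not attained, that execution does not exist. We write $\RD_\alpha$ for the largest static $\CVaR_\alpha$ of an execution from $\alpha$, over all risk-dependent policies. Our theorems hold for every execution, so they do not depend on how minimizers are selected.

\paragraph{CVaR VI}
CVaR VI computes $Q(s,y,a)=(\mathcal T_aF^\star)(s,y)$ and $F^\star(s,y)=\max_aQ(s,y,a)$, with $F^\star=0$ at terminal states. It reports the value $V_\alpha=F^\star(s_0,\alpha)/\alpha$. A policy is \emph{greedy} if it always chooses a maximizing action. By backward induction, every greedy policy has $F^{\tilde\pi}=F^\star$. The following facts are known \citep{Chow2015,Hau2023,GD2025}, and we include a proof for completeness.

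\begin{lemma}[Basic properties of CVaR VI]
\label{lem:basic}
Under Assumptions~\ref{ass}:
\begin{enumerate}
\item $Q(s,\cdot,a)$ and $F^\star(s,\cdot)$ are continuous, convex, piecewise linear and zero at $0$, and the infima defining $Q$ are attained;
\item every execution of a greedy policy from $\alpha$ has $\E[Y_T]=\alpha$ and $\E[Y_TZ]=\alpha V_\alpha$;
\item $0\le\OPT_\alpha\le V_\alpha\le1$.
\end{enumerate}
\end{lemma}

\section{A Guarantee That Holds at All Risk Levels}
\label{sec:upper}

All greedy policies report the same value $V_\alpha$, but their true CVaRs can be very different. The reason is that minimizers of Eq.~\ref{eq:op} often lie at kinks of $F^\star$, where two actions can be tied. We resolve these ties using the right derivative in $y$, written $\partial^+$, with the convention that $\partial^+=+\infty$ at $y=1$.

\begin{definition}[Steepest greedy policy]
A greedy policy is \emph{steepest} if at every $(s,y)$ it selects, among the maximizers of $Q(s,y,\cdot)$, one with the largest $\partial^+Q(s,y,a)$.
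\end{definition}

Derivatives in the risk level have a history in this problem. For a fixed distribution, the slope of $y\mapsto y\CVaR_y$ is a quantile \citep[see][]{Chow2015,Hau2023}, and \citet{FD2025} use one-sided derivatives to construct policies for their dynamic criterion. Here we use them to control the static CVaR.

\begin{lemma}[Slopes never decrease]
\label{lem:slope}
Along every trajectory of every execution of a steepest greedy policy,
\[
B_t=Z_t+\gamma^t\,\partial^+F^\star(S_t,Y_t)
\]
is nondecreasing in $t$.
\end{lemma}

One can read $B_t$ as the return the policy is aiming for at time $t$. The lemma says that a steepest policy never lowers this target. As a result, every trajectory that ends below the initial target has full weight $Y_T=1$ in the dynamic program.

\begin{theorem}[Uniform quadratic guarantee]
\label{thm:upper}
Under Assumptions~\ref{ass}, let $\tilde\pi$ be a steepest greedy policy. For every $\alpha\in(0,1]$, every execution of $\tilde\pi$ from $\alpha$ satisfies
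\[
\CVaR_\alpha[Z]\ \ge\ V_\alpha^2\ \ge\ \OPT_\alpha^2
\]
and
\[
\OPT_\alpha-\CVaR_\alpha[Z]\ \le\ V_\alpha-\CVaR_\alpha[Z]\ \le\ \min\Big\{\frac14,\ \frac{1-\alpha}{\alpha}\Big\}.
\]
\end{theorem}

\begin{proof}
Write $V=V_\alpha$. Since $F^\star(s_0,\cdot)$ is convex and zero at $0$, we have $B_0\ge V$. The state $S_T$ is terminal, so $B_T=Z$ whenever $Y_T<1$. Lemma~\ref{lem:slope} thus gives
\begin{equation}
\label{eq:key}
Y_T<1\ \Longrightarrow\ Z\ge V.
\end{equation}
In particular $(V-Z)^+=Y_T(V-Z)^+$. Taking $z=V$ in Eq.~\ref{eq:primal} and using Lemma~\ref{lem:basic},
\[
\alpha\CVaR_\alpha[Z]\ \ge\ \E\big[Y_T\big(V-(V-Z)^+\big)\big]=\E[Y_T\min\{Z,V\}]\ \ge\ V\,\E[Y_TZ]=\alpha V^2 .
\]
The second inequality holds because $\min\{Z,V\}\ge ZV$ for $Z,V\in[0,1]$. This proves the first claim and gives $V-\CVaR_\alpha[Z]\le V(1-V)\le1/4$.

Next, take $z=1$ in Eq.~\ref{eq:primal}. By Lemma~\ref{lem:basic} and Eq.~\ref{eq:key},
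\[
\alpha\CVaR_\alpha[Z]\ \ge\ \alpha-\E[Y_T(1-Z)]-\E[(1-Y_T)(1-Z)]\ \ge\ \alpha V-(1-\alpha)(1-V).
\]
Hence $V-\CVaR_\alpha[Z]\le(1-\alpha)/\alpha$.
\end{proof}

The difference $V_\alpha-\CVaR_\alpha[Z]$ is the \emph{evaluation gap} of \citet{GD2025}, so the theorem bounds that quantity as well. The bounds do not involve the horizon, and they survive in the limit.

\begin{proposition}[Infinite horizon]
\label{prop:infinite}
Theorem~\ref{thm:upper} also holds in every finite discounted MDP with $T=\infty$, nonnegative rewards and $Z\le1$, where $F^\star$ is the bounded fixed point of $F\mapsto\max_a\mathcal T_aF$.
\end{proposition}

\section{A Matching Impossibility at a Single Risk Level}
\label{sec:lower}

We now show that no risk-dependent policy has a better guarantee. We use two histories that meet in one state and need different actions there. This layout is a standard way to defeat Markovian policies \citep[e.g.,][App.~A.2]{Wang2026}. The difficulty here is that a risk-dependent policy can try to tell the histories apart through their risk levels. It may be arbitrarily discontinuous in $y$, and it may have a positive evaluation gap, so the levels it visits need not be true tail probabilities.

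\begin{definition}[Decision state]
\label{def:decision}
Let $0<x<h$, $\kappa\in(0,1)$ and $f=\kappa(1-x/h)$. The \emph{decision state} $d$ has two actions, each of which ends the episode with a payoff $X$. The action \emph{safe} leads to the terminal state $e_1$ with $X=x$. The action \emph{gamble} leads to $e_1$ with $X=h$ with probability $1-f$, and to the terminal state $e_0$ with $X=0$ otherwise. The reward is a fixed positive multiple of $X$.
\end{definition}

In units of $X$, the function $F^{\tilde\pi}(d,\cdot)$ is
\begin{equation}
\label{eq:phi}
\varphi(y)=\begin{cases}xy&\text{if }\tilde\pi(d,y)=\text{safe},\\ h(y-f)^+&\text{if }\tilde\pi(d,y)=\text{gamble}.\end{cases}
\end{equation}
The two curves cross at $y=\kappa$, so $\varphi(\kappa)=x\kappa$ for every policy.

\begin{definition}[Two-route MDP]
In a \emph{two-route MDP}, actions matter only at $d$. The state $s_0$ has the following four distinct successors.
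\begin{center}
\begin{tabular}{|l|c|l|c|}
\hline
Branch & Probability & Continuation & Return\\
\hline
ruin & $p_r$ & terminal state $e_0$ & $0$\\
exit & $p_e$ & terminal state $e_1$ & $\theta$\\
route 1 & $p_1$ & deterministic path to $d$ & $\rho_1+\lambda_1X$\\
route 2 & $p_2$ & deterministic path to $d$ & $\rho_2+\lambda_2X$\\
\hline
\end{tabular}
\end{center}
Here $\theta>0$, $\rho_i\ge0$ and $\lambda_i>0$, and $p_r=0$ is allowed. We set
\[
b_i=\frac{\theta-\rho_i}{\lambda_i},\qquad w_i=p_i\lambda_i,\qquad\delta=b_1-x,\qquad\Delta=b_2-x.
\]
\end{definition}

The number $b_i$ is the payoff that route $i$ needs in order to match the exit. In our examples the safe action nearly suffices on route 1 and falls well short on route 2. The next lemma shows that the natural response is out of reach.

\begin{lemma}[The routes cannot be separated]
\label{lem:pool}
Consider a two-route MDP and a level $\alpha$ such that
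\begin{enumerate}
\item[\textup{(H1)}] $0<p_2\le p_1$, \ $\lambda_2\le\lambda_1$ \ and \ $x<b_1<b_2<h$;
\item[\textup{(H2)}] $p_1+p_2\le p_e$ \ and \ $p_r+(p_1+p_2)\kappa\le\alpha\le p_r+p_e$;
\item[\textup{(H3)}] $\delta\,(w_1+w_2h/x)<w_2\Delta\kappa$.
\end{enumerate}
Then no execution from $\alpha$ of any risk-dependent policy plays safe on route 1 and gambles on route 2.
\end{lemma}

The proof is an exchange argument in the spirit of incentive constraints in screening \citep{MR1978}. The policy offers a menu of pairs $(y,\varphi(y))$, and the minimization at $s_0$ picks one pair for each route. Any choice that separates the routes in the desired way can be improved.

\begin{theorem}[Single-level impossibility]
\label{thm:lower}
For every $v\in(0,1)$ and $\varepsilon>0$ there is $\kappa\in(0,1/2]$ with the following property. Let $\alpha\in(0,1)$ and
\[
\sigma=\min\Big\{1,\ \frac{\kappa(1-\alpha)}{2\alpha}\Big\}.
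\]
There is an MDP satisfying Assumptions~\ref{ass}, with five states, two actions and $T=3$, in which
\[
\OPT_\alpha\ge\sigma v\qquad\text{and}\qquad\RD_\alpha\le\sigma(v^2+\varepsilon).
\]
The factor $\sigma$ equals $1$ whenever $\alpha\le\kappa/(2+\kappa)$.
\end{theorem}

\begin{proof}
Choose $v<x<\gamma<1$ with $\gamma^2\le v^2+\varepsilon$. Then choose $\kappa\in(0,1/2]$ with $(1-\kappa)x\ge v$. Put $h=1$, so that $f=\kappa(1-x)$.

\emph{Construction.} The states are $s_0,c,d,e_0,e_1$. Route 1 is $s_0\to d$ and route 2 is $s_0\to c\to d$, both without rewards. The reward at $d$ is $X/\gamma$. Thus $\rho_1=\rho_2=0$, $\lambda_1=1$ and $\lambda_2=\gamma$. With $\mu=\sigma\alpha$, set
\[
p_r=\alpha-\mu,\qquad p_1=\frac{(1-\kappa)\mu}{\kappa},\qquad p_2=\mu,\qquad p_e=1-p_r-\frac\mu\kappa .
\]
We have $p_1+p_2=\mu/\kappa\le(1-\alpha)/2\le p_e$. Also $p_r+(p_1+p_2)\kappa=\alpha\le1-\mu/\kappa=p_r+p_e$. So (H2) holds.

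Let $\theta=x+\delta$ with $\delta>0$, so that $b_1=\theta$ and $b_2=\theta/\gamma$. Since $\Delta\ge x(1/\gamma-1)>0$, we can take $\delta$ small enough that $\theta<\gamma$ and (H3) holds. Then (H1) holds too, and all returns lie in $[0,1]$.

\emph{The optimum.} Consider the history-dependent policy that plays safe on route 1 and gambles on route 2. Its return is $0$ with probability $p_r+p_2f\le\alpha-(1-\kappa)\mu$. Otherwise its return is $x$, $\theta$ or $\gamma$, each at least $x$. Equation~\ref{eq:primal} with $z=x$ gives $\alpha\OPT_\alpha\ge(1-\kappa)\mu x\ge\mu v$.

\emph{Risk-dependent policies.} By Lemma~\ref{lem:pool}, every execution from $\alpha$ falls into one of two cases.
\begin{itemize}
\item It plays safe on route 2. Ruin and route 2 have total probability $\alpha$. Taking $Y$ to be the indicator of their union in Eq.~\ref{eq:dual} gives $\alpha\CVaR_\alpha[Z]\le\mu\gamma x\le\mu\gamma^2$.
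\item It gambles on both routes. Then $Z=0$ with probability $p_r+f\mu/\kappa=\alpha-\mu x$. Take $Y=1$ on this event and place the remaining mass $\mu x\le p_e$ on the exit. This gives $\alpha\CVaR_\alpha[Z]\le\mu x\theta\le\mu\gamma^2$.
\end{itemize}
Dividing by $\alpha$ completes the proof.
\end{proof}

\begin{corollary}[Exact worst case]
\label{cor:exact}
Over MDPs satisfying Assumptions~\ref{ass}, the following hold.
\begin{enumerate}
\item For each $v\in(0,1)$, the infimum of $\RD_\alpha$ over all MDPs and levels with $\OPT_\alpha\ge v$ equals $v^2$.
\item The worst-case regret of the best risk-dependent policy equals $1/4$, whether one policy must serve all levels or a different one may be chosen for each level.
\item For each fixed $\alpha\in(0,1)$, the infimum of $\RD_\alpha/\OPT_\alpha$ over MDPs with $\OPT_\alpha>0$ is $0$.
\item There is an absolute constant $c_0>0$ such that, for each $\alpha\in(0,1]$, the supremum of $\OPT_\alpha-\RD_\alpha$ lies between $c_0(1-\alpha)$ and $\frac54(1-\alpha)$.
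\end{enumerate}
\end{corollary}

These statements concern the policy class. They apply to every algorithm whose output is a risk-dependent policy executed as in Definition~\ref{def:execution}.

\section{From Stationary to Time-Dependent Policies}
\label{sec:clock}

The two routes in Theorem~\ref{thm:lower} reach $d$ at different times, so a policy with a clock could distinguish them. We now show that a clock does not restore optimality, by using routes that differ only in accumulated reward. In this example a single MDP fails on a whole interval of levels.

\begin{theorem}[Suboptimality on an interval of levels]
\label{thm:nowhere}
For every $\kappa\in(0,1/5)$ and $\gamma\in(0,1)$ there is a clocked MDP satisfying Assumptions~\ref{ass}, with six states, two actions and $T=3$, in which
\[
\OPT_\alpha-\RD_\alpha\ \ge\ \frac{\kappa^2}{\alpha}\Big(\frac15-\kappa\Big)>0\qquad\text{for all }\alpha\in[\kappa^2,\,1-\kappa].
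\]
\end{theorem}

\begin{proof}
Route $i$ is $s_0\to c_i\to d$. Its first step pays $\rho_i$, with $\rho_1=1/5$ and $\rho_2=0$, and its second step pays nothing. The reward at $d$ is $X/\gamma^2$, so $\lambda_1=\lambda_2=1$. Set
\[
x=\tfrac25,\quad h=\tfrac45,\quad\theta=\tfrac35+\delta,\quad p_r=0,\quad p_1=\kappa(1-\kappa),\quad p_2=\kappa^2,\quad p_e=1-\kappa.
\]
Then $f=\kappa/2$, $b_1=2/5+\delta$ and $b_2=3/5+\delta$. Choose $\delta\in(0,\kappa^2/2]$ small enough for (H3). All returns lie in $[0,1]$, and (H1) and (H2) hold for every $\alpha\in[\kappa^2,1-\kappa]$.

Playing safe on route 1 and gambling on route 2 gives $\E[(\theta-Z)^+]=p_1\delta+p_2f\theta\le\kappa^3$. By Eq.~\ref{eq:primal},
\[
\alpha\OPT_\alpha\ge\alpha\theta-\kappa^3.
\]
By Lemma~\ref{lem:pool}, an execution either plays safe on route 2 or gambles on both routes. In the first case, route 2 is an event of probability $\kappa^2$ on which $Z\le\theta-1/5$. In the second case, the failed gambles form an event of probability $\kappa^2/2$ on which $Z\le\theta-2/5$. In Eq.~\ref{eq:dual}, take $Y=1$ on the relevant event and place the remaining mass on the exit, which is possible because $\kappa^2\le\alpha\le p_e$. Both cases give $\alpha\CVaR_\alpha[Z]\le\alpha\theta-\kappa^2/5$.
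\end{proof}

At each of these levels, an optimal history-dependent policy is not an execution of any risk-dependent policy, with or without an evaluation gap. This answers the representability question in the conclusion of \citet{GD2025} negatively. Taking $\alpha=\kappa^2$ and letting $\kappa\to0$ gives the bound $1/5$ in Table~\ref{tab:summary}.

\begin{remark}
The horizon cannot be shortened, since for $T\le2$ every deterministic policy acts as a Markovian one. The interval cannot be extended to all of $(0,1)$ either. In a fixed MDP and for small enough $\alpha$, $\CVaR_\alpha$ is the smallest possible return, which a Markovian policy maximizes.
\end{remark}

When one policy must serve several levels, a clock does not improve the worst case at all. Two levels suffice to show this.

\begin{theorem}[Sharp uniform impossibility with a clock]
\label{thm:uniform}
Let $v,\gamma\in(0,1)$ and $0<\kappa<(1-v)/2$. Put $\alpha_1=\kappa/2$ and $\alpha_2=1/2$. There is a clocked MDP satisfying Assumptions~\ref{ass}, with four states, two actions and $T=2$, in which
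\[
\OPT_{\alpha_1}\ge v\qquad\text{and}\qquad\OPT_{\alpha_2}\ge1-3\kappa,
\]
and the following holds. If $Z^{(1)}$ and $Z^{(2)}$ are the returns of executions of the same risk-dependent policy from $\alpha_1$ and $\alpha_2$, then
\[
\CVaR_{\alpha_1}[Z^{(1)}]\le v(v+\kappa)\qquad\text{or}\qquad\CVaR_{\alpha_2}[Z^{(2)}]\le v+\kappa.
\]
\end{theorem}

With $v=1/2$, every policy has regret at least $\min\{1/4-\kappa/2,\ 1/2-4\kappa\}$ at one of the two levels. As $\kappa\to0$, this matches Theorem~\ref{thm:upper}. Letting both $v$ and $\kappa$ tend to $0$ rules out any uniform multiplicative guarantee for time-dependent policies.

\begin{remark}[The tie-breaking rule is needed]
\label{rem:ties}
In the same MDP, a greedy policy that plays safe at the tie $(d,\kappa)$ has regret at least $1-v-4\kappa$ at level $1/2$. CVaR VI can thus lose almost the whole range of returns under arbitrary tie-breaking, against at most a quarter under the steepest rule.
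\end{remark}

\section{Conclusion}

We determined the worst-case performance of risk-dependent policies for static CVaR. With returns in $[0,1]$ and optimal value $v$, they can guarantee $v^2$ and no more. One tie-breaking rule for CVaR VI achieves this at all levels together, so designing a policy for a single level brings no worst-case gain. Observing time does not make the class exact either.

\paragraph{Future Directions}
Two questions remain open.
\begin{enumerate}
\item \emph{What is the worst-case regret at a single level when policies observe time?} Theorems~\ref{thm:upper} and~\ref{thm:nowhere} place it between $1/5$ and $1/4$.
\item \emph{How much can be gained by changing how policies are executed?} Our impossibility results follow the standard model, with deterministic actions, exact minimizers and $Y_0=\alpha$. They do not cover randomized actions or an initial level tuned separately from the target level.
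\end{enumerate}

\appendix

\section{Notation}
\label{app:notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$Z_t$, $Z$ & Partial and total discounted return\\
$Y_t$ & Risk level at time $t$ of an execution\\
$\OPT_\alpha$ & Best static CVaR of a history-dependent policy\\
$\RD_\alpha$ & Best static CVaR of an execution from $\alpha$\\
$F^{\tilde\pi}$ & Value function of $\tilde\pi$, multiplied by the risk level\\
$F^\star$, $Q$ & Value functions of CVaR VI, multiplied by the risk level\\
$V_\alpha$ & Value reported by CVaR VI\\
$x$, $h$, $f$, $\kappa$ & Safe payoff, prize, failure probability and crossing level at $d$\\
$\theta$ & Return of the exit\\
$b_i$, $w_i$ & Payoff needed on route $i$, and weight of route $i$\\
$\delta$, $\Delta$ & Shortfall of the safe payoff on routes 1 and 2\\
\hline
\end{tabular}
\end{center}

\section{Omitted proofs}
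\label{app:proofs}

\subsection{Results of Sections~\ref{sec:setting} and~\ref{sec:upper}}

\paragraph{Lemma~\ref{lem:basic}, proof outline.}
Convexity is preserved by backward induction. The other claims come from one process, which is a martingale under greedy actions and a supermartingale under any actions.

\begin{proof}
The first claim holds at terminal states. Suppose it holds at all successors of $s$. Then Eq.~\ref{eq:op} with $F=F^\star$ is a feasible and bounded linear program, after introducing epigraph variables, with $y$ on the right-hand side. Its minimum is attained, and its value is continuous, convex and piecewise linear in $y\in[0,1]$. At $y=0$, every possible successor receives level $0$, so the value is $0$. A finite maximum preserves these properties.

Now fix any history-dependent policy. Starting from $Y_0=\alpha$, generate risk levels using minimizers of the problems $Q(S_t,Y_t,A_t)$. The constraint in Eq.~\ref{eq:op} makes $(Y_t)$ a martingale in $[0,1]$, so $\E[Y_T]=\alpha$. Let
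\[
M_t=Y_tZ_t+\gamma^tF^\star(S_t,Y_t).
\]
Conditionally on the history $H_t$,
\[
\E[M_{t+1}\mid H_t]=Y_tZ_t+\gamma^tQ(S_t,Y_t,A_t)\le M_t,
\]
with equality when $A_t$ is greedy. Since $M_0=\alpha V_\alpha$ and $M_T=Y_TZ$, the second claim follows. It also gives $V_\alpha\le1$, because $Z\le1$. For an arbitrary policy, Eq.~\ref{eq:dual} gives $0\le\alpha\CVaR_\alpha[Z]\le\E[Y_TZ]\le\alpha V_\alpha$, which completes the third claim.
\end{proof}

\paragraph{Lemma~\ref{lem:slope}, proof outline.}
Raising the level of one successor is a feasible way to raise the current level. This bounds the slope of $Q$, and the steepest rule makes that slope equal to the slope of $F^\star$.

\begin{proof}
Consider a transition from $(s,y)=(S_t,Y_t)$ under $a=A_t$ to $(s',y')=(S_{t+1},Y_{t+1})$, with $p=P(s'|s,a)>0$. If $y'=1$, then $B_{t+1}=+\infty$ and there is nothing to prove. Otherwise $y'<1$, and the constraint in Eq.~\ref{eq:op} gives $y<1$.

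For $0<\eta\le1-y'$, replace $y'$ by $y'+\eta$ in the selected minimizer. The new vector is feasible at level $y+p\eta$, so
\[
Q(s,y+p\eta,a)-Q(s,y,a)\le p\big[\eta\,\mathcal R(s,a,s')+\gamma F^\star(s',y'+\eta)-\gamma F^\star(s',y')\big].
\]
Divide by $p\eta$ and let $\eta\downarrow0$ to obtain
\[
\partial^+Q(s,y,a)\le\mathcal R(s,a,s')+\gamma\,\partial^+F^\star(s',y').
\]
The right derivative of a finite maximum of right-differentiable functions is the largest right derivative among the functions that attain the maximum. As the policy is steepest, $\partial^+Q(s,y,a)=\partial^+F^\star(s,y)$. Multiplying by $\gamma^t$ and adding $Z_t$ gives $B_t\le B_{t+1}$.
\end{proof}

\paragraph{Proposition~\ref{prop:infinite}, proof outline.}
We replace $Y_T$ by the limit of the martingale $(Y_t)$ and recover the facts used in the proof of Theorem~\ref{thm:upper}.

\begin{proof}
The map $F\mapsto\max_a\mathcal T_aF$ is a $\gamma$-contraction in the supremum norm. Its iterates from $0$ are nonnegative, continuous, convex and zero at $y=0$, so their uniform limit $F^\star$ has the same properties. The infima defining $Q$ are attained by compactness. Each $Q(s,\cdot,a)$ is finite, convex, nonnegative and zero at $0$, so it has finite right derivatives on $[0,1)$. For a greedy $\tilde\pi$, the function $F^\star$ solves the fixed-point equation of $F^{\tilde\pi}$, whose bounded solution is unique by contraction. Hence the proof of Lemma~\ref{lem:slope} applies unchanged.

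In the proof of Lemma~\ref{lem:basic}, the bounded martingale $Y_t$ converges almost surely to some $Y_\infty$, and $M_t\to Y_\infty Z$ boundedly. Claims 2 and 3 of that lemma therefore hold with $Y_\infty$ in place of $Y_T$.

Finally, consider an execution of a steepest policy and let $L=\max F^\star$. Level $1$ is absorbing, so on the event $\{Y_\infty<1\}$ we have $Y_t<1$ for all $t$. By Lemma~\ref{lem:slope} and convexity, on this event
\[
V_\alpha\le B_0\le B_t\le Z_t+\frac{\gamma^tL}{1-Y_t}\ \longrightarrow\ Z.
\]
This is Eq.~\ref{eq:key} for $Y_\infty$, and the rest of the proof of Theorem~\ref{thm:upper} carries over.
\end{proof}

\subsection{Results of Section~\ref{sec:lower}}

\paragraph{Lemma~\ref{lem:pool}, proof outline.}
We eliminate the level of the exit, which turns the problem at $s_0$ into a maximization over the levels of the two routes. We then assume that the routes are separated and find a strictly better pair of levels in each of three cases.

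\begin{proof}
A deterministic transition leaves the risk level unchanged. An execution therefore selects levels $(y_r,y_e,y_1,y_2)\in[0,1]^4$ that minimize
\[
p_e\theta y_e+\sum_{i=1}^2p_i\big(\rho_iy_i+\lambda_i\varphi(y_i)\big)
\quad\text{subject to}\quad p_ry_r+p_ey_e+p_1y_1+p_2y_2=\alpha,
\]
and it plays $\tilde\pi(d,y_i)$ on route $i$.

\emph{Eliminating the exit.} Put $\beta=\alpha-p_ry_r$. By (H2), $\beta\ge(p_1+p_2)\kappa$. We claim that also $\beta\le p_e$. If $y_e=0$, then $\beta\le p_1+p_2\le p_e$. If $y_e>0$, then $p_ry_r=p_r$, since otherwise moving a little mass from the exit to ruin would lower the objective. In that case $\beta=\alpha-p_r\le p_e$.

Call $(u_1,u_2)\in[0,1]^2$ \emph{admissible} if $p_1u_1+p_2u_2\le\beta$. Because $\beta\le p_e$, every admissible pair extends to a feasible vector with the same $y_r$, by giving the remaining mass to the exit. The objective of that vector is $\theta\beta-J(u_1,u_2)$, where
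\[
J(u_1,u_2)=w_1G_1(u_1)+w_2G_2(u_2),\qquad G_i(u)=b_iu-\varphi(u).
\]
So $(y_1,y_2)$ maximizes $J$ over admissible pairs, and $(\kappa,\kappa)$ is admissible. By Eq.~\ref{eq:phi},
\[
G_i(u)=\begin{cases}
(b_i-x)u&\text{if }\tilde\pi(d,u)=\text{safe},\\
(b_i-x)\kappa+(h-b_i)(\kappa-u)&\text{if }\tilde\pi(d,u)=\text{gamble and }u\ge f,\\
b_iu&\text{if }\tilde\pi(d,u)=\text{gamble and }u<f.
\end{cases}
\]
In particular, $G_1(\kappa)=\delta\kappa$ and $G_2(\kappa)=\Delta\kappa$ under either action.

Suppose that $\tilde\pi(d,y_1)$ is safe and $\tilde\pi(d,y_2)$ is gamble. Then $y_1\ne y_2$. Note that (H3) implies $w_2\Delta-w_1\delta>0$.

\emph{Case 1: $y_2\ge\kappa$.} If $y_1<\kappa$, then $G_1(y_1)<G_1(\kappa)$ and $G_2(y_2)\le G_2(\kappa)$, so $(\kappa,\kappa)$ is strictly better. If $y_1\ge\kappa$, then $(\kappa,y_1)$ is admissible, because $p_2\le p_1$ gives
\[
p_1\kappa+p_2y_1\le p_1y_1+p_2\kappa\le p_1y_1+p_2y_2.
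\]
Moreover,
\[
J(\kappa,y_1)-J(y_1,y_2)=(w_2\Delta-w_1\delta)(y_1-\kappa)+w_2(h-b_2)(y_2-\kappa).
\]
This is positive, since $y_1$ and $y_2$ are not both equal to $\kappa$.

In the remaining cases $y_2<\kappa$, so $(y_2,y_2)$ is admissible. Comparing it with $(y_1,y_2)$ gives
\begin{equation}
\label{eq:ic}
G_1(y_2)\le G_1(y_1)=\delta y_1.
\end{equation}

\emph{Case 2: $f\le y_2<\kappa$.} Here $G_1(y_2)>\delta\kappa$, so Eq.~\ref{eq:ic} gives $y_1>\kappa>y_2$. Since $p_2\le p_1$, the swapped pair $(y_2,y_1)$ is admissible, and
\[
J(y_2,y_1)-J(y_1,y_2)=(w_2\Delta-w_1\delta)(y_1-\kappa)+\big[w_1(h-b_1)-w_2(h-b_2)\big](\kappa-y_2).
\]
The first term is positive. So is the second, because (H1) gives $w_1\ge w_2$ and $h-b_1>h-b_2>0$.

\emph{Case 3: $y_2<f$.} Equation~\ref{eq:ic} gives $b_1y_2\le\delta$, hence $y_2\le\delta/x$. By (H3),
\[
J(y_1,y_2)=w_1\delta y_1+w_2b_2y_2\le\delta\,(w_1+w_2h/x)<w_2\Delta\kappa\le J(\kappa,\kappa).
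\]

Every case contradicts the optimality of $(y_1,y_2)$.
\end{proof}

\paragraph{Corollary~\ref{cor:exact}, proof outline.}
Each claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} with a suitable choice of parameters.

\begin{proof}
For the first claim, Theorem~\ref{thm:upper} gives $\RD_\alpha\ge v^2$. Theorem~\ref{thm:lower}, at a level where $\sigma=1$, gives an MDP with $\OPT_\alpha\ge v$ and $\RD_\alpha\le v^2+\varepsilon$.

For the second, one steepest policy has regret at most $1/4$ at all levels. Taking $v=1/2$ and $\sigma=1$ in Theorem~\ref{thm:lower} forces regret at least $1/4-\varepsilon$ at one level, for all policies.

For the third, take $\varepsilon=v^2$. Then $\RD_\alpha/\OPT_\alpha\le2v$, and $v$ can be arbitrarily small.

For the fourth, the upper bound follows from $\min\{1/4,(1-\alpha)/\alpha\}\le\frac54(1-\alpha)$. For the lower bound with $\alpha<1$, take $v=1/2$ and $\varepsilon=1/8$, which fixes $\kappa$. The regret is then at least $\sigma/8\ge\kappa(1-\alpha)/16$.
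\end{proof}

\subsection{Results of Section~\ref{sec:clock}}

\paragraph{Theorem~\ref{thm:uniform}, proof outline.}
Doing well at $\alpha_1$ requires the safe action at $d$, and doing well at $\alpha_2$ requires the gamble. The first requirement forces the policy to play safe at level $\kappa$. The second then forces a gamble at a lower level, which the minimization at $\alpha_1$ would have preferred.

\begin{proof}
The states are $s_0,d,e_0,e_1$. The decision state has $x=v$, $h=1$, $f=\kappa(1-v)$ and reward $X/\gamma$. Put $\theta_1=v+\kappa$ and $\theta_2=1-\kappa$, so that $\theta_1<\theta_2$. Both actions at $s_0$ lead to $d$ with probability $1/2$ and no reward. Their other outcomes are as follows.
\begin{itemize}
\item Action $a_1$ leads to $e_1$ with probability $1/2$ and reward $\theta_1$.
\item Action $a_2$ leads to $e_1$ with probability $(1-\kappa)/2$ and reward $\theta_2$, and to $e_0$ with probability $\kappa/2$ and reward $0$.
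\end{itemize}

\emph{Values of the four plans.} The plan ($a_1$, safe) has $Z\ge v$, so $\OPT_{\alpha_1}\ge v$. The plan ($a_2$, gamble) has $Z=0$ with probability $(\kappa+f)/2\le\kappa$, and $Z\ge\theta_2$ otherwise. Hence $\OPT_{\alpha_2}\ge(1-\kappa)(1-2\kappa)\ge1-3\kappa$.

At level $\alpha_1$, both plans that start with $a_2$ have CVaR $0$. The plan ($a_1$, gamble) has $Z=0$ with probability $\alpha_1(1-v)$ and $Z=\theta_1$ with probability $1/2$, so its CVaR is at most $v\theta_1$. At level $\alpha_2$, every plan other than ($a_2$, gamble) has $Z\le\theta_1$ with probability at least $1/2$, so its CVaR is at most $\theta_1$.

It remains to show that no policy executes ($a_1$, safe) from $\alpha_1$ and ($a_2$, gamble) from $\alpha_2$. Suppose that one does, reaching $d$ at levels $y_1$ and $y_2$ respectively. Let $G_j(u)=\theta_ju-\varphi(u)$.

\emph{The execution from $\alpha_1$.} The constraint at $s_0$ is $y_1+y_e=\kappa$, so $y_1$ maximizes $G_1$ on $[0,\kappa]$. The action at $y_1$ is safe, so $G_1(y_1)=\kappa y_1$, while $G_1(\kappa)=\kappa^2$. Therefore $y_1=\kappa$, and
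\begin{equation}
\label{eq:first}
\tilde\pi(d,\kappa)=\text{safe},\qquad G_1(u)\le G_1(\kappa)\ \text{ for all }u\in[0,\kappa].
\end{equation}

\emph{The execution from $\alpha_2$.} The constraint is $y_2+(1-\kappa)y_e+\kappa y_r=1$. Keep $y_r$, replace $y_2$ by $\kappa$, and replace $y_e$ by $(1-\kappa-\kappa y_r)/(1-\kappa)$. The last number lies in $[0,1]$ because $\kappa<1/2$. Comparing the objectives of the two vectors gives
\begin{equation}
\label{eq:second}
G_2(y_2)\ge G_2(\kappa).
\end{equation}
The action at $y_2$ is the gamble, so $y_2\ne\kappa$. If $y_2>\kappa$, then $G_2(y_2)=G_2(\kappa)-\kappa(y_2-\kappa)$, contrary to Eq.~\ref{eq:second}. Hence $y_2<\kappa$, and
\[
G_1(y_2)=G_2(y_2)-(\theta_2-\theta_1)y_2>G_2(\kappa)-(\theta_2-\theta_1)\kappa=G_1(\kappa).
\]
This contradicts Eq.~\ref{eq:first}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ties}]
For a greedy policy, $\varphi(u)=\max\{vu,(u-f)^+\}$. So $G_2$ is strictly increasing on $[0,\kappa]$ and strictly decreasing on $[\kappa,1]$. Equation~\ref{eq:second} holds for every execution from $1/2$ that starts with $a_2$, and it now forces $y_2=\kappa$. If the policy plays safe there, none of its executions from $1/2$ follows the plan ($a_2$, gamble). Its CVaR is then at most $v+\kappa$, while $\OPT_{1/2}\ge1-3\kappa$.
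\end{proof}

\end{document}
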